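\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Federated One-Shot Clustering without Separation:\\ Minimax Exponents under Dirichlet Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When clusters overlap, the sample size needed to learn a $K$-component mixture grows exponentially in $K$, even if all data are pooled. We show that this barrier disappears in a multi-site study whose cluster proportions vary across sites according to a Dirichlet law with a fixed, known total concentration $\alpha$. We introduce a one-shot algorithm in which each of $M$ sites, holding $n$ subjects, shares only a few sample averages. For Gaussian clusters with identity covariance and bounded means in $\R^d$, it estimates the mixing distribution in Wasserstein distance at the rate $n^{-1/2}+M^{-1/\max(2,d+\alpha)}$, up to logarithms, whatever the number of clusters and with no separation. For clusters of arbitrary unknown shape with sub-exponential tails, it estimates the distribution of the cluster means at the same rate with $2\alpha$ in place of $\alpha$. In fixed dimension, both rates are minimax optimal up to a factor $(Mn)^{\eps}$ for every $\eps>0$, even among estimators that see all individual records. We also determine the dependence on $K$ in the Gaussian model to the same precision, once $K$ exceeds a constant depending on $\eps$, $d$ and $\alpha$. For fixed $\alpha$, a sample size polynomial in $K$, $d$ and the inverse accuracy suffices.
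\end{abstract}

\section{Introduction}

Multi-site studies often seek subgroups that have the same meaning at every institution, although their prevalence differs from one institution to another. Duan, Xiong, Liu, Liao and Cai \cite{duan} formalize this by letting the class distributions be shared and the class proportions be site-specific. Their FONT algorithm combines locally fitted clusterings, without sharing individual records, through distance matrices that are invariant to label switching. They prove that the ensemble can be consistent when no local model is accurate, under conditions on the size and dependence of the local errors. This leaves open how well the shared clusters can be learned from the data themselves, and whether a single exchange of summaries can attain that accuracy.

The question is hardest when clusters overlap. If all sites have the same proportions, then $N$ pooled observations determine a $K$-component Gaussian mixture only at the worst-case rate $N^{-1/(4K-2)}$ \cite{hk,wy,doss}, and exponentially many observations in $K$ are necessary \cite{mv}. With no bound on $K$ the rate is logarithmic \cite{wy}. With no model for the class distributions, the clusters are not identifiable. A method with better worst-case guarantees must therefore draw information from the differences between sites.

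Existing results of this kind fall into several groups. The K-fed algorithm \cite{kfed} benefits from sites that hold few clusters, but it requires separated centers. Methods for grouped samples \cite{rss,vs} assume that each group comes from a single class. A third group uses Dirichlet proportions, which are a standard description of heterogeneity in federated learning \cite{hsu} and also underlie topic models \cite{lda} and the hierarchical Dirichlet process \cite{hdp}. Here spectral methods require linearly independent components \cite{anand}, and posterior contraction has been studied for finite admixtures \cite{ng15,do}. The closest work to ours is that of Nguyen \cite{ng16}, who studies the common base measure of several Dirichlet mixtures. His general bound passes through the error of deconvolving a single group, which is logarithmic in the group size for Gaussian noise. To our knowledge, the minimax exponent for this problem was not known.

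In this paper, we propose \textbf{M}oment-based \textbf{O}ne-\textbf{S}hot \textbf{A}ggregation for \textbf{I}nferring \textbf{C}lusters (MOSAIC). No site fits any clusters, so there are no labels to align. The analysis center recovers the clusters from the way the first one or two moments vary across sites. For Dirichlet proportions with a fixed, known concentration $\alpha$, the error is polynomially small, with an exponent that does not deteriorate with $K$. We prove lower bounds with matching exponents for Gaussian classes when $K$ is large enough, and for arbitrary classes when $K$ is unrestricted. The algorithm starts from the classical Cifarelli--Regazzini, or Markov--Krein, identity \cite{cr,kerov}, through which the law of a Dirichlet mean determines the base measure \cite{lr}. Our contributions are a statistically stable inversion of that identity, a quadratic version that halves the cost of $\alpha$, and the lower bounds.

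Section \ref{sec:method} presents the setting, the algorithm and the theorems. Section \ref{sec:compare} compares the rates with existing benchmarks. Section \ref{sec:app} specializes them to medication sequences, and Section \ref{sec:disc} discusses limitations. Proofs are in the Supplementary Material that follows.

\section{Method}\label{sec:method}

\subsection{Problem set-up}

Consider $M$ sites with $n$ subjects each, and let $N=Mn\ge3$. A subject has an observed record $X$ and a latent class $Y$. There are finitely many classes. Class $k$ has population proportion $p_k>0$ and a distribution $F_k$ that is common to all sites. The proportions at the sites are independent, with
\begin{equation}\label{eq:model}
(p_{km})_k\sim\mathrm{Dirichlet}\big((\alpha p_k)_k\big),\qquad m=1,\dots,M.
\end{equation}
Given these, the records are independent, and those at site $m$ have law $\sum_kp_{km}F_k$. The concentration $\alpha>0$ is fixed and known. Smaller values mean more heterogeneity. The imbalanced simulation design of \cite{duan} uses (\ref{eq:model}) with five equally likely classes and $\alpha=5$.

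Let $T(X)\in\R^d$ be a known feature vector. We describe class $k$ by $\beta_k=\E[T(X)\mid Y=k]$ and assume $\|\beta_k\|_2\le1$. The population and site-level mixing distributions are
\[
H=\sum_kp_k\delta_{\beta_k},\qquad G_m=\sum_kp_{km}\delta_{\beta_k}.
\]
Our target is $H$, and our loss is the Wasserstein distance $W_1$, which is invariant to relabeling. We write $K\le\infty$ for a known upper bound on the number of classes, and $\cH_K$ for the probability measures on the unit ball with at most $K$ support points. Thus $\cH_\infty$ contains all probability measures on the ball. We impose no lower bound on the $p_k$ or on the distances between the $\beta_k$.

We consider two levels of knowledge about the classes.

\medskip\noindent\textbf{Condition A.} For a known $\sigma$, all $k$ and all unit vectors $\xi$, we have $\E[\exp(|\xi^\top T(X)|/\sigma)\mid Y=k]\le2$.

\medskip\noindent\textbf{Condition B.} Condition A holds, and there is a known matrix-valued statistic $T_2$ such that $\E[T_2(X)\mid Y=k]=\beta_k\beta_k^\top$ and $\xi^\top T_2(X)\xi$ satisfies the same tail bound.

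\medskip
Condition A leaves the shapes of the $F_k$ unrestricted apart from their tails. Condition B holds in the \emph{Gaussian model} $F_k=N(\beta_k,I_d)$, with $T(X)=X$, $T_2(X)=XX^\top-I_d$ and an absolute constant $\sigma$. To treat the two cases together, set
\[
(\kappa,\gamma)=(0,2\alpha)\ \text{ under Condition A},\qquad(\kappa,\gamma)=(1,\alpha)\ \text{ under Condition B}.
\]

\subsection{MOSAIC algorithm}

Write $G(f)=\int f\,dG$. For complex functions $u,v$ on the classes with $\operatorname{Re}u>0$, the Cifarelli--Regazzini identity and its derivative read
\begin{equation}\label{eq:cr}
\E\,G_m(u)^{-\alpha}=Z,\qquad \E\,G_m(v)G_m(u)^{-\alpha-1}=H(v/u)\,Z,\qquad Z=e^{-\alpha H(\log u)},
\end{equation}
with principal branches. The ratio of the two expectations is $H(v/u)$. It can resolve fine details of $H$ even when $u$ and $v$ are polynomials of low degree.

Fix a unit vector $\xi$, a location $x\in\R$ and a resolution $h\in(0,1/2]$. With $y=\xi^\top\beta-x$, we take
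\begin{equation}\label{eq:uv}
u=(h+\ii y)(1-\ii\kappa y)=h+\kappa y^2+\ii(1-\kappa h)y,\qquad v=h(1-\ii\kappa y).
\end{equation}
Then $H(v/u)$ is a rescaled Cauchy transform of the projection of $H$,
\[
S_h^H(\xi,x)=\int\frac{h}{h+\ii(\xi^\top\beta-x)}\,dH(\beta).
\]
The factor $1-\ii\kappa y$ cancels from this target, but it changes the weights given to the sites. For $\kappa=1$ it adds the projected variance of $G_m$ to $G_m(u)$. Sites dominated by one class, or by a few similar classes, then receive the most weight.

The powers in (\ref{eq:cr}) must be estimated with very little bias. We use the known device of a Taylor expansion with independent subsamples (see, e.g., \cite{kl}). Let $r=\lceil\log_2N\rceil$. Each site forms disjoint batches $0,\dots,r+1$ of size $\lfloor n/(r+2)\rfloor$. If $t_l$ and $t_{2l}$ are the averages of $\xi^\top T$ and $\xi^\top T_2\xi$ in batch $l$, put
\[
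U_l=h+\kappa(t_{2l}-2xt_l+x^2)+\ii(1-\kappa h)(t_l-x),\qquad V=h\{1-\ii\kappa(t_{r+1}-x)\}.
\]
The contributions of site $m$ are
\begin{equation}\label{eq:AB}
A_m=\Psi_\alpha,\qquad B_m=V\Psi_{\alpha+1},\qquad\text{where}\quad
\Psi_a=U_0^{-a}\sum_{j=0}^r\binom{-a}{j}\prod_{l=1}^j\Big(\frac{U_l}{U_0}-1\Big).
\end{equation}
Let $\widehat S_h(\xi,x)$ be the projection of $\sum_mB_m/\sum_mA_m$ onto the complex disc of radius $\min(1,2/|x|)$ about the origin, and set it to zero if it is undefined. This disc always contains $S_h^H(\xi,x)$.

Finally, we combine resolutions. Let $K_*=\min\{K,M^{d/(d+\gamma)}\}$ and
\[
h_0=\max\Big\{\Big(\frac{K_*}{M}\Big)^{1/\gamma},\ \Big(\frac{C_0\log N}{M}\Big)^{1/\gamma},\ \frac{C_0\log N}{\sqrt n}\Big\},
\]
where $C_0$ is a sufficiently large constant depending on $\alpha$ and $\sigma$. Let $\cD$ be the set of powers of two in $[h_0,1/2]$. With $d\xi$ the uniform probability measure on the sphere, choose measurably
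\begin{equation}\label{eq:fit}
\widehat H\in\operatorname*{arg\,min}_{H'\in\cH_K}\ \sum_{h\in\cD}h^{\gamma-1}\iint\big|\widehat S_h(\xi,x)-S_h^{H'}(\xi,x)\big|^2dx\,d\xi .
\end{equation}
A minimizer exists by weak compactness. If $h_0>1/2$, we output $\delta_0$.

\begin{remark}
The number of classes need not be selected. The messages do not depend on $K$, and the choice $K=\infty$ turns (\ref{eq:fit}) into a convex least squares problem.
\end{remark}

\begin{algorithm}[ht]
\caption{MOSAIC}
\textbf{Input} Records at $M$ sites; features $T$ (and $T_2$ under Condition B); $\alpha$, $\sigma$ and $K\le\infty$.\\
\textbf{Output} Class parameters and proportions $\widehat H$.
\begin{algorithmic}[1]
\For{$m=1,\dots,M$}
\State Send the $r+2$ batch averages of $T$ (and $T_2$) to the analysis center.
\EndFor
\State At the center, form (\ref{eq:AB}) and obtain $\widehat S_h$ for $h\in\cD$.
\State Return the minimizer in (\ref{eq:fit}).
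\end{algorithmic}
\end{algorithm}

\subsection{Theoretical justification of the aggregation}

The effect of the number of sites is described by
\[
\rho_\gamma(K,M)=\begin{cases}(K_*/M)^{1/\gamma},&\gamma\ge2,\\[2pt] K_*^{(d+\gamma-2)_+/(2d)}M^{-1/2},&\gamma<2.\end{cases}
\]
For fixed $K$ this is of order $M^{-1/\max(2,\gamma)}$. For every $K$ it is at most
$\rho_\gamma(\infty,M)=M^{-1/\max(2,d+\gamma)}$.

\begin{thm}\label{thm:upper}
Assume model (\ref{eq:model}) with at most $K\le\infty$ classes, and either Condition A with $\gamma=2\alpha$ or Condition B with $\gamma=\alpha$. Then
\[
\E\,W_1(\widehat H,H)\le C(\log N)^C\big\{n^{-1/2}+\rho_\gamma(K,M)\big\},
\]
where $C$ depends only on $d$, $\alpha$ and $\sigma$.
\end{thm}

The first term is the accuracy of a sample mean at one site. The second reflects an effective sample size of $Mh^\gamma$ at resolution $h$. To see where this comes from, suppose that all classes are rare. A fraction of order $h^\alpha$ of the sites then have all but a proportion $h$ of their subjects in one class, and the mean of such a site locates that class to accuracy $h$. Under Condition B these sites can be recognized by their second moments. Under Condition A their contribution must be detected among all other sites, which squares the cost.

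The next theorem shows that access to the individual records does not improve the exponents.

\begin{thm}\label{thm:lower}
For every $\eps>0$ there are $c>0$ and $K_0$, depending only on $d$, $\alpha$ and $\eps$, such that the following holds under (\ref{eq:model}). Let $\widetilde H$ be any estimator based on all $N$ records and their site labels.
\begin{enumerate}
\item If $K_0\le K\le\infty$, then over Gaussian models with at most $K$ classes,
\[
\sup\E\,W_1(\widetilde H,H)\ge cN^{-\eps}\big\{n^{-1/2}+\rho_\alpha(K,M)\big\}.
\]
\item Let $T(X)=X$ and $\sigma\ge3d$. Over all models satisfying Condition A, with any finite number of classes,
\[
\sup\E\,W_1(\widetilde H,H)\ge cN^{-\eps}\big\{n^{-1/2}+M^{-1/\max(2,d+2\alpha)}\big\}.
\]
\end{enumerate}
\end{thm}

The two theorems determine the minimax exponent when $M$ and $n$ grow as powers of each other and $K$ is unrestricted. In the Gaussian model they also determine it when $K$ tends to infinity at any speed. For a small fixed $K$, we claim only the upper bound.

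The constants above depend on $d$. When $K$ is finite, this dependence can be made polynomial.

\begin{cor}\label{cor:dim}
Under the assumptions of Theorem \ref{thm:upper} with $K<\infty$, the same messages yield an estimator $\check H$ with
\[
\E\,W_1(\check H,H)\le CK^2\sqrt d\,(\log N)^C\big\{n^{-1/2}+(K/M)^{1/\max(2,\gamma)}\big\},
\]
where $C$ depends only on $\alpha$ and $\sigma$. For fixed $\alpha$ and $\sigma$, expected error $\delta$ is therefore attained with $M$ and $n$ polynomial in $K$, $d$ and $1/\delta$.
\end{cor}

\begin{remark}
These bounds carry over to the assignment of new subjects. Suppose that $F_k=F_{\beta_k}$ for a known family with $\TV(F_\beta,F_{\beta'})\le L\|\beta-\beta'\|_2$ on the unit ball, as in the Gaussian model. Following \cite{duan}, represent a subject by its class parameter. Score a rule $g$ with values in the ball by $\E\|g(X)-\beta_Y\|_2$, for a new subject from the overall population. Coupling the parameters and then the records shows that the risks of $g$ under $H$ and $\widehat H$ differ by at most $(1+2L)W_1(\widehat H,H)$. The Bayes rule for $\widehat H$ thus has excess risk at most twice this amount.
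\end{remark}

\section{Comparison with benchmark rates}\label{sec:compare}

Table \ref{tab} compares our results with pooled analysis of sites that have identical proportions. In the Gaussian model with fixed $K$, the allocation $M\asymp n^{\max(1,\alpha/2)}$ gives the rate $N^{-1/(2+\max(2,\alpha))}$ up to logarithms. For $\alpha\le2$ this is $N^{-1/4}$ for every $K$. With identical proportions, two classes already force the slower rate $N^{-1/6}$.

\begin{table}[ht]
\centering\small
\caption{Worst-case $W_1$ rates in fixed dimension. Logarithmic factors are omitted in the Dirichlet rows. The entries marked $*$ are upper bounds. In the Gaussian case, the optimal exponent tends to the displayed one as $K$ increases.}\label{tab}
\begin{tabular}{llll}
\toprule
Classes&Proportions&Fixed $K\ge2$&Unrestricted $K$\\
\midrule
Gaussian&identical \cite{hk,wy,doss}&$N^{-1/(4K-2)}$&$\log\log N/\log N$ (for $d=1$)\\
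Gaussian&Dirichlet&$n^{-1/2}+M^{-1/\max(2,\alpha)}$ $(*)$&$n^{-1/2}+M^{-1/\max(2,d+\alpha)}$\\
Condition A&identical&not identifiable&not identifiable\\
Condition A&Dirichlet&$n^{-1/2}+M^{-1/\max(2,2\alpha)}$ $(*)$&$n^{-1/2}+M^{-1/\max(2,d+2\alpha)}$\\
\bottomrule
\end{tabular}
\end{table}

These are worst-case comparisons. For well-separated Gaussian classes, heterogeneity makes the population proportions harder to estimate, because only $M$ independent proportion vectors are sampled.

\section{Application to latent class models for medication sequences}\label{sec:app}

The data analysis in \cite{duan} uses a mixture of Markov chains on $S$ medication states. Let class $k$ have initial probabilities $\pi^{[k]}$ and transition matrix $\Pi^{[k]}$. Suppose that only the first two states of each patient are recorded. With identical proportions the mixture is not identifiable, since every distribution on pairs of states is generated by a single chain.

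Take $T(X)\in\R^{S^2}$ to be the indicator vector of the observed pair. Then $\beta_k(a,b)=\pi^{[k]}_a\Pi^{[k]}_{ab}$, and Condition A holds with $\sigma=2$. Each site shares $r+2$ tables of transition counts. Under (\ref{eq:model}), Corollary \ref{cor:dim} gives
\[
\E\,W_1(\check H,H)\le CK^2S(\log N)^C\big\{n^{-1/2}+(K/M)^{1/\max(2,2\alpha)}\big\}.
\]
If all initial probabilities are at least a known $\delta>0$, then $(\pi^{[k]},\Pi^{[k]})$ is a Lipschitz function of $\beta_k$, with a constant depending on $S$ and $\delta$. The chains and their proportions are then recovered in $W_1$ at the same rate. No rank condition is needed, and $K$ may exceed $S^2$.

This guarantee requires many sites. It gives no useful bound for two health systems, and resampling patients within a site does not produce new draws from (\ref{eq:model}).

\section{Discussion}\label{sec:disc}

Under Dirichlet heterogeneity, the worst-case exponent for learning overlapping clusters is controlled by the concentration $\alpha$ and the dimension, however many clusters there are. One message of batch moments per site attains the optimal exponent in the settings of Theorem \ref{thm:lower}.

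The analysis has several limitations. It uses the Dirichlet form of the proportions and a known $\alpha$, and we have not studied departures from either. It holds the total concentration fixed. A design that fixes each Dirichlet parameter has $\alpha$ proportional to $K$, and our exponents then deteriorate with $K$. Under Condition A, the sharp dependence on a finite $K$ remains open. Our guarantees concern sample size: we do not bound the running time of (\ref{eq:fit}) or evaluate it numerically. Finally, sharing batch averages is not a formal privacy guarantee.

\appendix
\section*{Supplementary Material}

\section{Dirichlet identities}\label{app:dir}

Let $W_k$ be independent gamma variables with shapes $\alpha p_k$ and scale one. Their sum is $\mathrm{Gamma}(\alpha)$ and is independent of the normalized vector, which has law (\ref{eq:model}). If $\operatorname{Re}u_k>0$, then
\[
\prod_ku_k^{-\alpha p_k}=\int\prod_k\frac{w_k^{\alpha p_k-1}e^{-u_kw_k}}{\Gamma(\alpha p_k)}\,dw .
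\]
Integrating out $\sum_kw_k$ gives the first identity in (\ref{eq:cr}). Differentiating in the direction $v$ gives the second.

The joint cumulant of the sums $\sum_kW_kf_i(\beta_k)$, $i\in I$, is $\alpha(|I|-1)!\,H(\prod_{i\in I}f_i)$. Together with the independence above, this gives the following fact.
\begin{equation}\label{eq:mom}
\E\prod_{i=1}^jG(f_i)\ \text{ depends on $H$ only through }\ H\Big(\prod_{i\in I}f_i\Big),\quad I\subseteq\{1,\dots,j\}.
\end{equation}
By approximation, (\ref{eq:mom}) also holds for bounded $f_i$ and a Dirichlet process with any base measure.

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:dim}}

If $h_0>1/2$, the theorem is trivial, so assume $h_0\le1/2$. In Lemmas \ref{lem:var} and \ref{lem:S}, fix $\xi$ and $h\in\cD$. Constants in these lemmas depend only on $\alpha$ and $\sigma$. With $u,v$ as in (\ref{eq:uv}) and $G=G_1$, put
\[
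A^\circ=G(u)^{-\alpha},\qquad B^\circ=G(v)G(u)^{-\alpha-1}.
\]

\begin{lem}\label{lem:var}
For all $x$, we have $|A^\circ/Z|\le Ch^{-\alpha}$ and $\E|A^\circ/Z|^2\le Ch^{-\gamma}$. Moreover,
\[
\int_\R\E|B^\circ/Z|^2dx\le Ch^{1-\gamma}.
\]
\end{lem}

\begin{proof}
Write $\theta=\xi^\top\beta\in[-1,1]$, and let $\mu$ and $s^2$ be its mean and variance under $G$. Note that $|Z|^{-1}=\exp\{\alpha H(\log|u|)\}$.

For $|x|>2$, both $|u|$ and $|G(u)|$ are of order $|x|^{1+\kappa}$, and $|G(v)|\le Ch|x|^\kappa$. Hence $|A^\circ/Z|\le C$ and $|B^\circ/Z|\le Ch/|x|$, which suffices on this range. For $|x|\le2$,
\begin{equation}\label{eq:basic}
|Z|^{-1}\le C,\qquad|G(v)|\le Ch,\qquad|G(u)|\ge c\,(h+\kappa s^2+|\mu-x|).
\end{equation}
This proves the first claim. It also proves the other two when $\kappa=0$, since $h^2\int(h+|z|)^{-2\alpha-2}dz=Ch^{1-2\alpha}$.

Now let $\kappa=1$ and $|x|\le2$. Define
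\[
\Lambda_t(x)=\exp\big\{\alpha H\big(\log(t+(\theta-x)^2)\big)\big\}.
\]
Since $|u|^2=(h^2+y^2)(1+y^2)\le10(h+y^2)$, we have $|Z|^{-2}\le C\Lambda_h(x)$. Also $|G(u)|\ge G(h+y^2)\ge h$. Applying (\ref{eq:cr}) to $h+y^2$ gives
\[
\E|A^\circ|^2\le h^{-\alpha}\,\E\,G(h+y^2)^{-\alpha}=h^{-\alpha}/\Lambda_h(x),
\]
which proves the second claim.

For the third claim we need a weighted bound on the probability that $s^2$ is small. The inequality $(\theta-x)^2\le2(\theta-x')^2+2(x-x')^2$ gives
\begin{equation}\label{eq:harnack}
\Lambda_t(x)\le2^\alpha\{1+(x-x')^2/t\}^\alpha\Lambda_t(x').
\end{equation}
Let $\theta_k=\xi^\top\beta_k$. Apply the second identity in (\ref{eq:cr}) with $t+(\theta-\theta_k)^2$ in place of $u$, and $t$ times the indicator of class $k$ in place of $v$. Its right side is $p_k/\Lambda_t(\theta_k)$. Multiplying by $\Lambda_t(\theta_k)$ and summing over $k$ yields
\[
\E\sum_kp_{k1}\,\frac{t\,\Lambda_t(\theta_k)}{\{t+s^2+(\mu-\theta_k)^2\}^{\alpha+1}}=1 .
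\]
On the event $s^2\le t$, the classes with $(\theta_k-\mu)^2\le2t$ have total proportion at least $1/2$. For these classes the denominator is at most $(4t)^{\alpha+1}$, and $\Lambda_t(\theta_k)\ge6^{-\alpha}\Lambda_t(\mu)$ by (\ref{eq:harnack}). Therefore
\begin{equation}\label{eq:small}
\E\big[\mathbb I(s^2\le t)\,\Lambda_t(\mu)\big]\le Ct^\alpha\qquad\text{for every }t>0 .
\end{equation}

Now let $t$ be the first of $h,2h,\dots,1$ with $s^2\le t$, so that $h+s^2\ge t/2$. Put $z=|\mu-x|$. We use (\ref{eq:basic}), the bound $\Lambda_h\le\Lambda_t$, (\ref{eq:harnack}), and $1+z^2/t\le(t+z)^2/t^2$ to obtain
\[
|B^\circ/Z|^2\le Ch^2(t+z)^{-2\alpha-2}\Lambda_t(x)\le Ch^2t^{-2\alpha}(t+z)^{-2}\Lambda_t(\mu).
\]
The integral over $x$ is at most $Ch^2t^{-2\alpha-1}\Lambda_t(\mu)$. Summing over the possible values of $t$ and using (\ref{eq:small}), its expectation is at most $Ch^2\sum_tt^{-\alpha-1}\le Ch^{1-\alpha}$.
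\end{proof}

\begin{lem}\label{lem:S}
We have $\E\int|\widehat S_h(\xi,x)-S_h^H(\xi,x)|^2dx\le Ch^{1-\gamma}/M$.
\end{lem}

\begin{proof}
\emph{Step 1: truncation.} Call a batch good if $t_l$, and also $t_{2l}$ when $\kappa=1$, is within $h_0/100$ of its mean given the site proportions. By Bernstein's inequality and $h_0\ge C_0\log N/\sqrt n$, a batch is bad with conditional probability at most $N^{-10}$ when $C_0$ is large.

Let $\E^\dagger$ refer to the law that draws the proportions as before and then conditions every batch to be good. This changes the law of the data by at most $CN^{-2}$ in total variation. Given the proportions, the batches of a site remain independent and identically distributed. By Cauchy--Schwarz, the means of $t_l$ and $t_{2l}$ move by at most $CN^{-5}$. The integral in the lemma is bounded by a constant, and $N^{-2}\le h^{1-\gamma}/M$. It therefore suffices to work under $\E^\dagger$.

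\emph{Step 2: bias.} Let $U=G(u)$. Errors of size $\delta$ in $t_l$ and $t_{2l}$ change $U_l$ by at most $(2+2\kappa|x|)\delta\le6(\delta/h)\operatorname{Re}U$. Consequently
\[
|U_l-U|\le0.06\operatorname{Re}U,\qquad \operatorname{Re}U_l>0,\qquad|U_l/U_0-1|\le1/4 .
\]
The conditional mean $U^\dagger$ of $U_l$ satisfies the same bounds, and $|U^\dagger/U-1|\le C/N$.

For $a\in\{\alpha,\alpha+1\}$ we have $|\binom{-a}{j}|\le C2^j$, so $|\Psi_a|\le C|U|^{-a}$. Given the proportions and $U_0$, the mean of $\Psi_a$ is the degree-$r$ Taylor polynomial of $z^{-a}$ at $U_0$, evaluated at $U^\dagger$. It differs from $U^{-a}$ by at most $C(2^{-r}+1/N)|U|^{-a}$. The statistic $V$ comes from a separate batch, satisfies $|V|\le2|G(v)|$, and has relative bias at most $C/N$.

Thus $|A_1|\le C|A^\circ|$, and the conditional mean of $A_1$ is within $C|A^\circ|/N$ of $A^\circ$. The same holds for $B_1$ and $B^\circ$. Write $S=S_h^H(\xi,x)$, and let $\bar A,\bar B$ be the averages over sites. By (\ref{eq:cr}),
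\begin{equation}\label{eq:mse}
\E^\dagger|\bar A-Z|^2\le\frac CM\E|A^\circ|^2,\qquad\E^\dagger|\bar B-SZ|^2\le\frac CM\E|B^\circ|^2 .
\end{equation}

\emph{Step 3: the ratio.} By Lemma \ref{lem:var} and $\alpha\le\gamma$, the variables $A_m/Z$ have modulus and variance at most $Ch^{-\gamma}$. Their mean is within $Ch^{-\gamma/2}/N\le1/4$ of one. Since $Mh^\gamma\ge C_0\log N$, Bernstein's inequality shows that $|\bar A/Z-1|>1/2$ has probability at most $4e^{-cMh^\gamma}\le4N^{-2}$ for each $x$. Because of the projection in the definition of $\widehat S_h$, these events contribute at most $CN^{-2}$ to the expected integral. Outside them,
\[
|\widehat S_h-S|\le\frac{2|\bar B-SZ|+2|S|\,|\bar A-Z|}{|Z|}.
\]
Jensen's inequality gives $\int|S|^2dx\le\pi h$. The result follows from (\ref{eq:mse}) and Lemma \ref{lem:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $k_h=\min(K,h^{-d})$ and $h_*=(K_*/M)^{1/\gamma}$. Then $k_h\le Mh^\gamma$ exactly when $h\ge h_*$. Examining the powers of $h$ on either side of $K^{-1/d}$ shows that
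\begin{equation}\label{eq:rho}
\rho_\gamma(K,M)=\max_{h_*\le h\le1}h\sqrt{\frac{k_h}{Mh^\gamma}}\ \ge\ h_*\ \ge\ M^{-1/\gamma}.
\end{equation}

Let $\Delta=\widehat H-H$, with Fourier transform $\mathcal F\Delta$. Since $h/(h+\ii y)=h\int_0^\infty e^{-h\omega-\ii\omega y}d\omega$, Plancherel's theorem gives
\[
D_h^2:=\frac1h\iint|S_h^{\widehat H}-S_h^H|^2dx\,d\xi=2\pi h\int\!\!\int_0^\infty e^{-2h\omega}|\mathcal F\Delta(\omega\xi)|^2d\omega\,d\xi .
\]
The true $H$ is feasible in (\ref{eq:fit}). The triangle inequality and Lemma \ref{lem:S} therefore yield
\begin{equation}\label{eq:D}
\E\sum_{h\in\cD}h^\gamma D_h^2\le C|\cD|/M .
\end{equation}

Let $\phi_h$ be the density of $N(0,h^2I_d)$. Polar coordinates and the bound $z^{d-1}e^{-z^2}\le Ce^{-2z}$ give $\|\Delta*\phi_h\|_2^2\le Ch^{-d}D_h^2$. The points within $2h\sqrt{\log N}$ of the support of $\Delta$ form a set of volume at most $C(\log N)^{d/2}k_hh^d$. Outside this set, $|\Delta*\phi_h|$ integrates to at most $C/N$. Hence
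\begin{equation}\label{eq:L1}
\|\Delta*\phi_h\|_1\le C(\log N)^{d/4}k_h^{1/2}D_h+C/N .
\end{equation}

We pass to $W_1$ by the usual multiscale argument. In the dual formula for $W_1$ it suffices to take $1$-Lipschitz functions $f$ on $\R^d$ with $|f|\le1$. With $f_s=f*\phi_s$ and $h_1=\min\cD<2h_0$, write
\[
f=(f-f_{2h_1})+\sum_{h\in\cD}(f_{2h}-f_{4h})+f_2 .
\]
The first term is bounded by $Ch_0$. Next, $f_{2h}-f_{4h}=(f_{\sqrt3h}-f_{\sqrt{15}h})*\phi_h$, and the function in parentheses is bounded by $Ch$. Finally, $f_2$ is the convolution of $\phi_{1/2}$ with a function bounded by one. Thus
\[
W_1(\widehat H,H)\le Ch_0+C\sum_{h\in\cD}h\,\|\Delta*\phi_h\|_1 .
\]
By (\ref{eq:rho})--(\ref{eq:L1}), Cauchy--Schwarz and $|\cD|\le\log_2N$, the expectation is at most $Ch_0+C(\log N)^{1+d/4}\rho_\gamma(K,M)$. The definition of $h_0$ and (\ref{eq:rho}) complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
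We use a projection argument as in \cite{doss}. Let $H_\xi$ be the projection of $H$ on $\xi$. For each $\xi$, apply Theorem \ref{thm:upper} in dimension one to the projected features, obtaining $\widehat H_\xi$. Let $\check H$ minimize $\int W_1(H'_\xi,\widehat H_\xi)\,d\xi$ over $H'\in\cH_K$. Then $\E\int W_1(\check H_\xi,H_\xi)\,d\xi$ is at most twice the one-dimensional bound, in which $\rho_\gamma\le(K/M)^{1/\max(2,\gamma)}$.

A uniform unit vector satisfies $P(|\xi_1|\le t)\le t\sqrt d$. With probability at least $1/2$, projection therefore shrinks no distance between an atom of $H$ and an atom of $\check H$ by more than a factor $2K^2\sqrt d$. For such $\xi$, a coupling of the projections lifts to a coupling of the measures, and its cost grows by at most this factor. Hence $W_1(\check H,H)\le4K^2\sqrt d\int W_1(\check H_\xi,H_\xi)\,d\xi$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

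Fix $\eps\in(0,1/4)$. Constants may now depend on $d$, $\alpha$ and $\eps$. We prove the bounds with a loss of at most $N^{-(3+4\alpha)\eps}$, which suffices after rescaling $\eps$. We write $\|\cdot\|$ for the total variation norm of a signed measure.

\subsection{Preliminary results}

We use Assouad's lemma in the following form \cite{tsy}. Suppose that $W_1(H_\omega,H_{\omega'})\ge\delta\,\#\{j:\omega_j\ne\omega_j'\}/k$ for $\omega,\omega'\in\{\pm1\}^k$. If the data laws have total variation distance at most $1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate, then the minimax risk is at least $\delta/8$. We also use the standard consequence of Hellinger tensorization that, for densities $p_\pm$,
\begin{equation}\label{eq:tensor}
\TV(p_+^{\otimes M},p_-^{\otimes M})^2\le M\int\frac{(p_+-p_-)^2}{p_++p_-}.
\end{equation}

The \emph{binomial pair of order $q$} consists of the probability measures $\nu_+,\nu_-$ that put mass $2^{1-q}\binom qi$ at $(i/q)e_1$, for even and odd $i\in\{0,\dots,q\}$ respectively. Their supports are $1/q$ apart, and they agree on polynomials of degree less than $q$.

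The next lemma is the usual moment-matching bound (see \cite{wy,doss}).

\begin{lem}\label{lem:gauss}
In any dimension, suppose that two laws on the centered ball of radius $\tau\le1$ have equal moments up to degree $J$. Then their convolutions with the standard Gaussian have total variation distance at most $2\tau^{J+1}$.
\end{lem}

\begin{proof}
Let $p,p'$ be the convolutions, $\phi$ the Gaussian density, and $m_j,m_j'$ the moment tensors. Since $\int\phi(z-a)\phi(z-b)/\phi(z)\,dz=e^{a^\top b}$,
\[
\|p-p'\|_1^2\le\int\frac{(p-p')^2}{\phi}=\sum_{j>J}\frac{\|m_j-m_j'\|_F^2}{j!}\le4(e-1)\tau^{2J+2}.\qedhere
\]
\end{proof}

The following lemma shows that the random proportions of a fixed set of classes can conceal small changes in the other classes.

\begin{lem}\label{lem:mask}
Let $L\ge Q$, and suppose that any $Q$ of $v_1,\dots,v_L\in\R^Q$ are linearly independent. Let $P$ be the law of $\sum_lW_lv_l$, where the $W_l$ are independent $\mathrm{Gamma}(s)$. For an integer $R\ge1$, put $\lambda_0=s(L-Q+1)$ and $\lambda=\lambda_0R/(R+\lambda_0)$. If a signed measure $\eta$ on the centered ball of radius $\varrho$ annihilates polynomials of degree less than $R$, then
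\[
\|P*\eta\|\le C\|\eta\|\,\varrho^{\lambda},
\]
where $C$ does not depend on $\eta$ or $\varrho$.
\end{lem}

\begin{proof}
We may assume $\varrho\le1$. Let $g$ be the gamma density, and let $\chi$ be a smooth function that increases from $0$ to $1$ on $[1,2]$ and is constant elsewhere. For $t\le1$, write $g=g_0+g_1$ with $g_1(w)=g(w)\chi(w/t)$. Then $\|g_0\|_1\le Ct^s$, and $\|g_1^{(j)}\|_1\le Ct^{-j}$ for $j\le R$.

Expand $P$ accordingly into $2^L$ terms. A term with fewer than $Q$ factors $g_1$ has mass at most $Ct^{\lambda_0}$. In every other term, $Q$ smooth factors act along a basis of $\R^Q$. Such a term has a density whose derivatives of order $R$ have $L^1$ norm at most $Ct^{-R}$. By Taylor's formula in $L^1$, its convolution with $\eta$ has norm at most $C\|\eta\|(\varrho/t)^R$. Take $t=\varrho^{R/(R+\lambda_0)}$.
\end{proof}

\subsection{Part 1: the term $n^{-1/2}$}

Let $J=\lceil1/\eps\rceil$. Let $H_\pm$ be the binomial pair of order $J+1$, dilated by $n^{-1/2}M^{-\eps}/4$. The $n$ latent means at one site form a vector in $\R^{nd}$ of norm at most $M^{-\eps}/4$. By (\ref{eq:mom}), its moments up to degree $J$ agree under $H_+$ and $H_-$. Lemma \ref{lem:gauss} bounds the total variation distance at one site by $1/(8M)$. Assouad's lemma with $k=1$ gives the lower bound $cn^{-1/2}M^{-\eps}$.

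\subsection{Part 1: the term $\rho_\alpha(K,M)$}

\emph{Construction.} Let $h$ attain the maximum in (\ref{eq:rho}) for $\gamma=\alpha$, so that $1\le k_h\le Mh^\alpha$. Let $\Phi:\R^d\to\R^Q$ list the monomials of degree at most $J$, including the constant.

Take $L=\lceil Q/\eps\rceil$ background points $z_l$ with $3/4<\|z_l\|_2<1$, such that any $Q$ of the $\Phi(z_l)$ are linearly independent. A generic choice works, because each relevant determinant is a nonzero polynomial in the points. Give each background point mass $(1-\eps)/L$. In Lemma \ref{lem:mask}, take $v_l=\Phi(z_l)$ and $s=\alpha(1-\eps)/L$, so that $\lambda_0\ge\alpha(1-\eps)^2$. Choose $R$ large enough that $\lambda\ge\alpha(1-3\eps)$.

Let $q=JR$ and $K_0=L+q+1$. For $K\ge K_0$, choose an integer $k\ge1$ with $ck_h\le k\le k_h$ and $L+(q+1)k\le K$. By a volume bound, the ball of radius $1/4$ contains points $c_1,\dots,c_k$ that are at least $h/4$ apart. For $b\in(0,1/2]$ and the binomial pair of order $q$, set
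\[
\nu^{\pm}=\tfrac{1\pm b}2\,\nu_++\tfrac{1\mp b}2\,\nu_- .
\]
For $\omega\in\{\pm1\}^k$, cell $j$ is the image of $\nu^{\omega_j}$ under $z\mapsto c_j+hz/16$, with total mass $\eps/k$. Let $H_\omega$ be the sum of the background and the cells, dilated by $\tau=N^{-\eps}/4$. Distinct atoms are at least $c\tau h$ apart, so
\begin{equation}\label{eq:sep}
W_1(H_\omega,H_{\omega'})\ge c\,\tau hb\,\#\{j:\omega_j\ne\omega'_j\}/k .
\end{equation}

\emph{The moments of one site.} Consider two hypotheses that differ only in cell $j$. Generate the site proportions from independent gamma variables $W_z$, indexed by the undilated atoms $z$. The vector $\Xi=\sum_zW_z\Phi(z)$ determines the moments of $G$ up to degree $J$. Let $p_\pm$ be its densities under the two hypotheses.

Let $g_\pm$ be the joint densities of the $q+1$ gamma variables in cell $j$, and put $\zeta=(g_+-g_-)/(g_++g_-)$. Expectations in this step are under the average of the two hypotheses. We claim that
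\begin{equation}\label{eq:zeta}
\E|\zeta|^\ell\le C_\ell\, b^\ell\qquad\text{for every }\ell\ge1 .
\end{equation}
Indeed, the two shapes at $z$ are $s_z(1\pm b)$ for some $s_z\le\alpha$. Since $s\,|\Gamma'(s)/\Gamma(s)|$ is bounded on $(0,2\alpha]$,
\[
|\zeta|\le|\log(g_+/g_-)|\le Cb\sum_z(1+s_z|\log W_z|).
\]
For $W\sim\mathrm{Gamma}(s)$, the moments of $s|\log W|$ are bounded uniformly in $s\le2\alpha$, because $P(s\log W<-t)\le e^{-t}/\Gamma(s+1)$ and $\log W\le W$. This proves (\ref{eq:zeta}).

The total weight $W$ of cell $j$ is $\mathrm{Gamma}(\alpha\eps/k)$ under both hypotheses, and it is independent of the proportions within the cell. The cell contributes $W\Phi(c_j)+D$ to $\Xi$, where $\|D\|_2\le CWh$. Let $\eta_W$ be the difference of the two conditional laws of $D$ given $W$. By (\ref{eq:zeta}), $\|\eta_W\|\le Cb$. By (\ref{eq:mom}), applied within the cell, $\eta_W$ annihilates polynomials of degree less than $R$, since $J(R-1)<q$. The background and the other cells are independent of $(W,D)$. Lemma \ref{lem:mask} therefore gives
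\[
\|p_+-p_-\|_1\le Cb\,h^\lambda\,\E W^\lambda\le Cb\,h^\lambda/k,
\]
where we used $\Gamma(a+\lambda)/\Gamma(a)\le Ca$ for $0<a\le\alpha$.

Now $\bar\zeta=\E[\zeta\mid\Xi]$ equals $(p_+-p_-)/(p_++p_-)$ evaluated at $\Xi$. By H\"older's inequality, Jensen's inequality and (\ref{eq:zeta}),
\begin{align*}
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}=\E\bar\zeta^2&\le(\E|\bar\zeta|)^{1-\eps}\big(\E|\bar\zeta|^{1+1/\eps}\big)^\eps\\
&\le Cb^2(h^\lambda/k)^{1-\eps}\le Cb^2M^{4\eps}h^\alpha/k .
\end{align*}
The last inequality uses $\lambda\ge\alpha(1-3\eps)$ and $h^{-\alpha}\le kh^{-\alpha}\le M$.

\emph{The records.} Choose $b=c'M^{-2\eps}\sqrt{k/(Mh^\alpha)}$ with a small constant $c'\le1/2$. By (\ref{eq:tensor}), the two hypotheses can be coupled so that all $M$ vectors $\Xi$ agree with probability at least $3/4$. On that event, the two mixing distributions at every site have equal moments up to degree $J$. By Lemma \ref{lem:gauss}, the conditional laws of all records are then within $2N\tau^{J+1}\le1/8$ in total variation. The data laws thus have distance at most $3/8$. Assouad's lemma and (\ref{eq:sep}) give the lower bound $c\tau hb\ge cN^{-3\eps}\rho_\alpha(K,M)$. This proves Part 1. \qed

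\subsection{Part 2}

Gaussian models satisfy Condition A when $\sigma\ge3$, and $\rho_\alpha\ge M^{-1/2}$. Part 1 therefore supplies the terms $n^{-1/2}$ and $M^{-1/2}$. It remains to obtain $M^{-1/(d+2\alpha)}$.

\emph{Reduction to site means.} Let $F_\beta$ give probability $(1\pm\beta^{(i)})/(2d)$ to $\pm d\,e_i$, for $i=1,\dots,d$, where $\beta^{(i)}$ is the $i$-th coordinate. This law has mean $\beta$ and satisfies Condition A. It is affine in $\beta$, so the law of the records at a site depends on $G$ only through $\mu=\int\beta\,dG$. We may therefore give the estimator the $M$ site means.

We may also let $H$ have a density, with $G$ a Dirichlet process with base measure $\alpha H$. Rounding all parameters to a finite net of the unit ball produces a model of the form (\ref{eq:model}). As the mesh tends to zero, the resulting changes in $H$, in $W_1$, and in the law of the records, in total variation, both vanish.

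\emph{Densities of Dirichlet means.} By stick breaking \cite{seth}, a Dirichlet mean with concentration $a\le\alpha$ is $\sum_iw_i\theta_i$. The $\theta_i$ are independent draws from the normalized base measure. The weights are independent of them, with $w_i=b_i\prod_{l<i}(1-b_l)$ for independent $\mathrm{Beta}(1,a)$ variables $b_i$. If $\max_iw_i\le t\le1/(2\ell)$, then $b_1,\dots,b_\ell\le2t$, which has probability at most $C_\ell t^\ell$. Hence all negative moments of $\max_iw_i$ are bounded uniformly in $a$.

Conditioning on everything except the atom of largest weight now gives two facts. If the base density is bounded by $B$, the mean has a density bounded by $CB$. If the base density is smooth and compactly supported, the density of the mean has integrable derivatives of every order.

\emph{Construction.} Let $H_0$ have a fixed smooth density, supported in the unit ball and positive on the closed ball of radius $0.9$. Choose an integer $R\ge(d+2\alpha)/\eps$. Convolve the binomial pair of order $R$ with the uniform law on the ball of radius $1/(4R)$. The two resulting laws have bounded densities and separated supports, and they agree on polynomials of degree less than $R$.

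For small $h$, take $k=\lceil h^{-d}\rceil$ points $c_j$ as before. In cell $j$, place the image under $z\mapsto c_j+hz/16$ of the law selected by $\omega_j$, with mass $\eps/k$. Adding $(1-\eps)H_0$ gives $H_\omega$. All cells lie in the ball of radius $1/3$, and
\[
W_1(H_\omega,H_{\omega'})\ge ch\,\#\{j:\omega_j\ne\omega_j'\}/k .
\]

\emph{Neighboring hypotheses.} Consider two hypotheses that differ in one cell, and let $p_\pm$ be the densities of $\mu$. Both are at least $c$ on the ball of radius $1/2$. To see this, keep only the event that $w_1\ge0.9$ and the first atom is drawn from $H_0$.

Separate the contributions of $H_0$, the changed cell and the remaining cells:
\[
\mu=\frac{\Sigma_0\mu_0+\Sigma_1\mu_1+\Sigma_2\mu_2}{\Sigma_0+\Sigma_1+\Sigma_2}.
\]
The $\Sigma_i$ are gamma variables with shapes $\alpha(1-\eps)$, $\alpha\eps/k$ and $\alpha\eps(1-1/k)$. The $\mu_i$ are the corresponding Dirichlet means, and all six variables are independent. Only the law of $\mu_1$ depends on the hypothesis. It is supported within $h$ of the cell center, and by (\ref{eq:mom}) its moments of degree less than $R$ do not change. The event $E=\{\Sigma_0<\Sigma_1h^{1-\eps}\}$ satisfies
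\[
P(E)\le C\,\E(\Sigma_1h^{1-\eps})^{\alpha(1-\eps)}\le Ch^{d+\alpha(1-\eps)^2}.
\]
Write $p_+-p_-=f_0+f_1$, where $f_1$ is the contribution of $E$ and $f_0$ that of its complement.

Outside $E$, condition on the $\Sigma_i$ and apply Taylor's formula in $L^1$ to the density of $\Sigma_0\mu_0$. The two conditional laws differ by at most $C(\Sigma_1h/\Sigma_0)^R$ in norm. Hence $\|f_0\|_1\le Ch^{\eps R}$. We also have $|f_0|\le p_++p_-$.

On $E$, we have $\|\mu\|_2\le1/3+h^{1-\eps}\le1/2$ for small $h$. Moreover, one of $\mu_1,\mu_2$ has coefficient at least $1/3$ in $\mu$, and each has a density bounded by $Ch^{-d}$. Thus $f_1$ is supported where $p_\pm\ge c$, with $\|f_1\|_\infty\le Ch^{-d}P(E)$ and $\|f_1\|_1\le2P(E)$. Combining the two parts,
\[
\int\frac{(p_+-p_-)^2}{p_++p_-}\le2\|f_0\|_1+Ch^{-d}P(E)^2\le Ch^{d+2\alpha(1-\eps)^2}.
\]
Take $h=c'M^{-1/\{d+2\alpha(1-\eps)^2\}}$ with $c'$ small. By (\ref{eq:tensor}) and Assouad's lemma, the minimax risk is at least $ch\ge cM^{-1/(d+2\alpha)-4\alpha\eps}$. \qed

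\end{document}
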